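# Ranking with Online Learning: Unknown Click Probabilities Cost Only a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online allocation of $n$ capacitated resources to $T$ adversarially chosen customers, when each resource is accepted with its own unknown probability. Cheung, Ma, Simchi-Levi and Wang showed that inventory balancing combined with a bandit algorithm earns $(1-1/e)\mathsf{OPT}-\tilde O(\sqrt{n\cdot\mathsf{OPT}}+n)$. We ask whether the square-root term is needed.

It is not. A greedy algorithm, with no confidence bounds and no potential function, earns at least $(1-1/e)\mathsf{OPT}-n(6+2\ln T)$ on every instance, with no assumption on the gaps between the probabilities. The algorithm splits each resource into a random number of clones that learn separately. Its estimates do not converge to the truth. Instead, their limiting errors have exactly the distribution of the perturbation in vertex-weighted Ranking.

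We prove a matching lower bound, so the minimax loss is $\Theta(n\log T)$ for polynomial horizons. We also show that the square root returns as soon as each resource has two advertisements to choose from. Thus near-ties within a resource are expensive, while near-ties between resources are almost free.

## 1. Introduction

An advertising platform must decide which advertiser to show to each visitor, subject to the advertisers' budgets. It faces two unknowns. It cannot forecast who will visit later, so it must hedge when spending budgets. It also does not know how often each advertisement is clicked, so it must learn from its own decisions.

Each unknown has a familiar price. Adversarial arrivals cost a $1/e$ fraction of the optimal reward, and bandit learning costs a square-root regret term. Cheung et al. (2022) gave an algorithm, Inventory Balancing with Online Learning (IBOL), that pays the sum of the two. They also gave instances, with at least three advertisements per advertiser, on which the two losses accumulate.

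There is a reason to doubt that the losses always accumulate. The optimal randomized hedging algorithm multiplies the value of each resource by a random factor before acting greedily (Aggarwal et al. 2011). A platform that first learns the values and then hedges in this way pays to remove noise, only to add noise back. This suggests our research question: *Can the errors made in learning supply the randomness needed for hedging?*

### 1.1. Description of Model and Contributions

We use the advertising model of Cheung et al. (their Application 1), mainly with one advertisement per resource. Resource $i$ has capacity $b_i$, reward $r_i\le1$ and an unknown success probability $q_i$. Each customer reveals a set of compatible resources and can be offered one of them. The benchmark $\mathsf{OPT}$ is a linear program that knows the arrivals and the probabilities. Throughout, $\gamma=1-1/e$, and the *loss* of an algorithm is $\gamma\,\mathsf{OPT}-\mathbb E[\mathsf{ALG}]$.

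**Logarithmic loss from a greedy algorithm.** Our algorithm, Cloned Greedy, satisfies

$$\mathbb E[\mathsf{ALG}]\ \ge\ \gamma\,\mathsf{OPT}-\sum_{i=1}^n r_i\Big(6+2\ln\min\{T,\,b_i/q_i\}\Big).$$

It has no tuning parameter. It needs neither $T$ nor the capacities in advance, only notice of when a resource runs out.

**Tightness.** On instances with common capacity $b$ and probabilities in $[1/4,1/2]$, every algorithm can be forced to lose $\Omega(n\log b)$. With known probabilities the loss is at most $n$. The logarithm is therefore the true cost of learning.

**Where the square root comes from.** With two advertisements per resource, every algorithm can be forced to lose $\Omega(\sqrt{n\cdot\mathsf{OPT}})$. If each resource's best advertisement is separated from its others, the loss is logarithmic again, however close different resources are to each other.

### 1.2. Roadmap

Section 2 states the model, Section 3 the algorithm, and Section 4 its guarantee. Section 5 gives the matching lower bound, and Section 6 treats several advertisements per resource. Proofs are in the appendices.

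### 1.3. Literature Review

Table 1 compares our bounds with the best earlier ones that we know of.

*Table 1. Worst-case loss with unit rewards, common capacity $b$, probabilities in $[1/4,1/2]$ and $\mathsf{OPT}=nb$. The lower bounds assume $n\ge b^4$.*

| Setting | Cheung et al. (2022) | This paper |
|---|---|---|
| Known probabilities | $O(n)$ | |
| Unknown, one advertisement per resource | $\tilde O(n\sqrt b)$ | $\Theta(n\log b)$ |
| Unknown, two advertisements per resource | $\tilde O(n\sqrt b)$ | $\Omega(n\sqrt b)$ |

#### 1.3.1. Competitive analysis.

The optimal ratio $\gamma$ is attained by Ranking (Karp et al. 1990), by its vertex-weighted version Perturbed Greedy (Aggarwal et al. 2011), and, for large capacities, by inventory balancing (Mehta et al. 2007, Golrezaei et al. 2014). Our accounting follows the randomized primal-dual method of Devanur et al. (2013). Albers and Schubert (2021), Vazirani (2022) and Udwani (2021) showed that one perturbation per resource suffices for arbitrary capacities. Our Lemma 3 adapts their kind of comparison argument to bids that decrease with use. For stochastic rewards with known probabilities, see Mehta and Panigrahi (2012), Goyal and Udwani (2023), Albers and Schubert (2024) and Udwani (2026).

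#### 1.3.2. Online learning.

Pandey and Olston (2006) obtained ratio $1/2$ with a gap-dependent logarithmic term for budgeted advertisers with unknown click rates. Slivkins (2013) studied our model when every customer is compatible with every resource, and bounded the regret by $O(\sqrt{nT\log T})$.

The closest work is Cheung et al. (2022), whose reduction is also used by Zhang et al. (2024). It charges the algorithm for its regret in an auxiliary bandit problem. Its LazyUCB variant has a loss bound of $O(\epsilon\,\mathsf{OPT})+\tilde O(n/\epsilon)$, which is still a square root at the best $\epsilon$. Their lower bound is $\Omega(\sqrt{K\cdot\mathsf{OPT}})$ for $K\ge3$ advertisements per resource.

Greedy bandit algorithms are known to do well with diverse contexts (Bastani et al. 2021) or with many arms (Bayati et al. 2020). In our setting the greedy algorithm does fail to learn, and we make use of the distribution of its failure.

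#### 1.3.3. Exact simulation.

Our score is inspired by the continuous ballot theorem (Takács 1967), in which the running extremum of an empirical rate has a uniform law. Its update is a monotone coupling of the kind used in Bernoulli factories (Nacu and Peres 2005, Łatuszyński et al. 2011). Dughmi et al. (2017) replaced estimation by exact sampling for a different purpose, namely incentive compatibility.

## 2. Model Formulation

Write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Resource $i\in[n]$ has $b_i\in\mathbb N$ units, a reward $r_i\in(0,1]$ per unit, and a success probability $q_i\in[0,1]$.

**Dynamics.** Customer $t\in[T]$ reveals a set $X^t\subseteq[n]$ of compatible resources. The platform offers one $i\in X^t$ or makes no offer. An offer of $i$ succeeds independently with probability $q_i$, and the outcome is observed. A success consumes one unit and earns $r_i$, provided that a unit remains. The total reward is $\mathsf{ALG}$.

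**Model Uncertainty.** The probabilities and the sequence $X^1,\dots,X^T$ are fixed in advance by an adversary and are not given to the platform.

**Benchmark.** As in Cheung et al., we compare against the following upper bound on the expected reward of every policy:

$$\mathsf{OPT}=\max\Big\{\sum_{i,t}r_iq_iz_{it}\ :\ \sum_tq_iz_{it}\le b_i,\ \ \sum_iz_{it}\le1,\ \ z_{it}\ge0,\ \ z_{it}=0\text{ if }i\notin X^t\Big\}.$$

## 3. Online Allocation Algorithm: Cloned Greedy

The algorithm represents each resource by a few clones, which share its inventory but do not share observations.

> **Algorithm 1 (Cloned Greedy).**
>
> 1. For each resource $i$, independently draw $J_i$ with $\Pr(J_i=j)=\gamma^j/j$ for $j\ge1$, and create $J_i$ clones.
> 2. Give each clone an independent score $V$, uniform on $[0,1]$.
> 3. When customer $t$ arrives, consider the clones of the in-stock resources $i\in X^t$. If there are any, select the one with the largest $r_iV$, breaking ties by resource index and then by clone index. Offer its resource.
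> 4. If the selected clone has now been used $m$ times, with $S$ successes, update its score by
> $$V\ \leftarrow\ V-\frac{S+1}{m+1}\Big(V-\frac Sm\Big)^+.\tag{1}$$

Step 1 is well defined because $\sum_j\gamma^j/j=-\ln(1-\gamma)=1$. The expected number of clones per resource is $\gamma/(1-\gamma)=e-1$.

**Justification for the Score.** A score above the clone's empirical success rate moves part of the way down to it, and a score never rises. Early bad luck is therefore never repaired. The step size in (1) makes the resulting error exactly computable.

**Lemma 1.** *Let $V_0$ be uniform on $[0,1]$, and let $Y_1,Y_2,\dots$ be independent Bernoulli$(q)$ outcomes, independent of $V_0$. Let $S_m=Y_1+\dots+Y_m$, let $V_m$ be the score after $m$ updates, and let $V_\infty=\lim_m V_m$.*

*(a) Given $S_m=k$, the score $V_m$ is uniform on $[0,\frac{k+1}{m+1}]$.*

*(b) $V_\infty$ is uniform on $[0,q]$, and $\mathbb E[V_m-V_\infty]=\frac{1-q}{2(m+1)}$.*

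*(c) For fixed $V_0$, the limit $V_\infty$ is a nondecreasing function of the outcome sequence.*

Lemma 1 is proved in Appendix A.1. An upper confidence bound exceeds its limit by about $m^{-1/2}$, which sums to a square root. By part (b), our score exceeds its limit by $O(1/m)$ on average, which sums to a logarithm.

**Justification for the Clones.** Perturbed Greedy multiplies values by $1-e^{y-1}$ with $y$ uniform on $[0,1]$. This multiplier has density $1/(1-g)$ on $[0,\gamma]$, and the clones reproduce it. Consider a resource with $q>0$, give each of its $J$ clones an infinite outcome sequence, and let $V^j_\infty$ be the limiting score of clone $j$.

**Lemma 2.** *The variable $G=(\gamma/q)\max_{j\le J}V^j_\infty$ has density $1/(1-g)$ on $[0,\gamma]$.*

*Proof.* By Lemma 1(b), $\Pr(G\le g)=\sum_j(\gamma^j/j)(g/\gamma)^j=-\ln(1-g)$. ∎

Ranking the resources by their limiting scores is thus the same as running Perturbed Greedy on the true values $r_iq_i$.

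## 4. Analysis of the Cloned Greedy Algorithm

**Performance Guarantee.** Let $h_i=\min\{T,b_i/q_i\}$, with $h_i=T$ if $q_i=0$.

**Theorem 1.** *On every instance, Cloned Greedy satisfies*

$$\mathbb E[\mathsf{ALG}]\ \ge\ \gamma\,\mathsf{OPT}-\sum_{i=1}^nr_i\,(6+2\ln h_i).$$

We state the main steps here and prove them in Appendix A. Replacing $b_i$ by $\min\{b_i,T\}$ changes neither the algorithm nor either side of the bound. We therefore assume $b_i\le T$, so that $b_i\le h_i$.

**Resources as Bidders.** Draw all randomness in advance. The *table* of a resource consists of $J$, the initial scores, and an infinite row of outcomes $(Y^j_m)_{m\ge1}$ for each clone $j$. The $m$-th use of clone $j$ reads $Y^j_m$. Tables of different resources are independent.

A resource always uses its highest-scoring clone, so its table determines the order in which its entries are read. Imagine offering it forever, and suppress the index $i$. Define:

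- $N_s$, the number of successes in its first $s$ offers;
- $\tau=\inf\{s:N_s=b\}$, the offer at which it runs out;
- $P_s$, equal to $\gamma$ times its highest score after $s$ offers;
- $P_\infty=\gamma\max_jV^j_\infty$, which equals $qG$ when $q>0$.

Every offer reads a fresh entry, so $N_s$ has independent Bernoulli$(q)$ increments. Also $P_0\ge P_1\ge\dots\ge P_\infty$.

After $s$ offers, let the resource *bid* $rP_s$ if $s<\tau$ and $0$ otherwise. Scores are positive almost surely, so the algorithm gives each customer to the highest positive compatible bid. Let $\pi_t$ be the winning bid for customer $t$, or $0$ if there is none. Let $M_i$ be the total number of offers of resource $i$.

**Lemma 3.** *Fix any nonincreasing bid sequences and a resource $i$. Let $\theta_t$ be the winning bid for customer $t$ when $i$ is deleted. Then $\pi_t\ge\theta_t$ for all $t$. Moreover, for every $p>0$, at most $M_i$ customers satisfy $\theta_t<p\le\pi_t$.*

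**Reduction to a Single Resource.** Consider the filtration generated by a resource's $J$, its initial scores and its successive outcomes. Call $M$ *admissible* if it is a stopping time for this filtration and $M\le\min\{\tau,T\}$. Once the other tables are fixed, $M_i$ is admissible.

Two effects separate our algorithm from Perturbed Greedy. Bids exceed their limits, and the perturbation $G$ is correlated with the outcomes that consume inventory. The next two lemmas bound these effects.

**Lemma 4.** *For admissible $M$, we have $\mathbb E\sum_{s=0}^{M-1}(P_s-P_\infty)\le1.3+0.55\ln h$.*

**Lemma 5.** *For $q>0$, admissible $M$ and $g\in[0,\gamma]$,*

$$0\ \le\ \mathbb E\big[(N_M-qM)\,\mathbf 1(G>g)\big]\ \le\ \frac g{1-g}.$$

One further square root must be avoided. A resource that receives $b/q$ offers can fall short of $b$ sales by order $\sqrt b$ on average. But when it falls short it stays in stock, and its bid then supports the winning bid of every compatible customer. The integral in the next lemma records this compensation.

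**Lemma 6.** *Let $q>0$, and let $w_t,u_t\ge0$ be constants with $W=\sum_tw_t\le b$. Put $A(g)=\sum_tw_t\mathbf 1(u_t<g)$. Suppose that $M$ is admissible and that $qM\ge A(G)$ whenever $M<\tau$. Then*

$$\mathbb E\Big[\sum_{s=0}^{M-1}(q-P_s)+\mathbf 1(M<\tau)\int_0^GA(g)\,dg\Big]+\sum_tw_tu_t\ \ge\ \gamma W-6-2\ln h.$$

Theorem 1 follows by applying Lemma 6 to each resource, with weights $w_t$ from an optimal LP solution and thresholds $u_t$ from Lemma 3.

## 5. Tightness of our Guarantee

Call an instance *regular* if all rewards are $1$, all capacities are $b$, all probabilities lie in $[1/4,1/2]$, $T\le5nb$, and $\mathsf{OPT}=nb$. On regular instances Theorem 1 gives a loss of $O(n\log b)$.

**Theorem 2.** *There are absolute constants $c>0$ and $b_0$ with the following property. For all $b\ge b_0$, all $n\ge b^4$ and every online algorithm, some regular instance has*

$$\mathbb E[\mathsf{ALG}]\le\gamma\,\mathsf{OPT}-c\,n\ln b.$$

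Theorem 2 is proved in Appendix B. Like the lower bound of Cheung et al., it combines the upper-triangular graph of Karp et al. (1990) with a change of measure as in Auer et al. (2002).

The new feature is the use of $\Theta(\log b)$ scales. At scale $\delta$, a small class of resources is better than the rest by order $\delta$, and these resources begin to leave the market. Finding enough of them in time takes $\Omega(n/\delta)$ offers of worse resources, each of which costs $\Omega(\delta)$. Every scale therefore costs $\Omega(n)$.

**Corollary 1.** *(a) The optimal competitive ratio on regular instances with capacity $b$ is $\gamma-\Theta(\log b/b)$ as $b\to\infty$.*

*(b) Fix $1<a\le a'$. For large $n$ and $n^a\le T\le n^{a'}$, the minimax loss over all instances with $n$ resources and $T$ customers is $\Theta(n\log T)$.*

*Proof.* Part (a) combines Theorems 1 and 2. For the lower bound in (b), take $b=\lfloor\min\{n^{1/4},T/(5n)\}\rfloor$ and append customers who are compatible with nothing. ∎

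With known probabilities, Theorem 1 of Cheung et al. gives the ratio $\gamma/((b+1)(1-e^{-1/b}))\ge\gamma-1/b$. The logarithm in Corollary 1 is thus caused by learning.

## 6. Several Advertisements per Resource

Now let each resource have $K$ advertisements with unknown success probabilities $q_{(i,k)}$. An offer specifies a resource and one of its advertisements. The LP gains nothing from inferior advertisements, so $\mathsf{OPT}$ is as in Section 2 with $q_i=\max_kq_{(i,k)}$.

**Theorem 3.** *Let $K=2$. There are absolute constants $c>0$ and $b_0$ such that, for all $b\ge b_0$, all $n\ge b^4$ and every online algorithm, some regular instance has*

$$\mathbb E[\mathsf{ALG}]\le\gamma\,\mathsf{OPT}-c\sqrt{n\cdot\mathsf{OPT}}.$$

This matches the guarantee of IBOL up to logarithmic factors. The contrast with Theorem 1 has a simple explanation. Confusing two resources changes which inventory is spent, and so it can serve as hedging. Confusing two advertisements of the same resource only wastes customers.

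Conversely, choosing among a resource's own advertisements is the only additional cost. An *identification procedure* for a resource tries its advertisements adaptively, and may eventually stop and name one. Modify Cloned Greedy as follows. Until its procedure stops, a resource has score $1$ and spends its offers on the procedure. Its clones then take over, using the named advertisement.

**Theorem 4.** *Suppose that, with probability at least $1-1/T$, the procedure for resource $i$ needs at most $\sigma_i$ offers and names a best advertisement. Then the modified algorithm satisfies*

$$\mathbb E[\mathsf{ALG}]\ge\gamma\,\mathsf{OPT}-\sum_ir_i\,(8+2\ln T+2\sigma_i).$$

Both theorems are proved in Appendix C. If the best advertisement of resource $i$ beats its others by at least $\Delta_i$, successive elimination (Even-Dar et al. 2006) achieves $\sigma_i=O(K\Delta_i^{-2}\log(KT/\Delta_i))$, given $T$ but not $\Delta_i$. Gaps between different resources play no role.

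## 7. Conclusion

With one unknown probability per resource, the ratio $1-1/e$ can be kept at a logarithmic additive cost, and this cost is optimal. The platform does not need accurate estimates. It needs a sample of each perturbed value, and such a sample is much cheaper to obtain.

Our guarantee concerns the worst case. Like Perturbed Greedy, the algorithm can settle on an inferior resource when inventory is ample, so it does not have sublinear regret against $\mathsf{OPT}$ itself on easy instances. Our proof also uses the fact that a resource makes the same bid for every compatible customer. We leave open the case of success probabilities $a_{it}q_i$ with known multipliers $a_{it}$.

## Appendix A. Proofs for Sections 3 and 4

### A.1. Proof of Lemma 1

(a) We use induction on $m$, the case $m=0$ being the definition. Condition on $S_m=k$. With probability $k/m$ we have $Y_m=1$, and then $V_{m-1}$ is uniform on $[0,\frac km]$. Otherwise it is uniform on $[0,\frac{k+1}m]$. Hence $V_{m-1}$ has density

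$$1+\frac{m-k}{k+1}=\frac{m+1}{k+1}\ \text{ on }\Big(0,\frac km\Big),\qquad\frac{m-k}{k+1}\ \text{ on }\Big(\frac km,\frac{k+1}m\Big).$$

The update fixes the first interval. It contracts the second towards $k/m$ by the factor $\frac{m-k}{m+1}$; if $k=m$, that interval has no mass. So $V_m$ has constant density $\frac{m+1}{k+1}$ on an interval starting at $0$, as claimed.

(b) By (a), $V_m$ is $\frac{S_m+1}{m+1}$ times an independent uniform variable on $[0,1]$. The law of large numbers gives the law of $V_\infty$. Finally, $\mathbb E[V_m-V_\infty]=\frac{qm+1}{2(m+1)}-\frac q2=\frac{1-q}{2(m+1)}$.

(c) For fixed $m$ and $S_m$, the update is nondecreasing in $V_{m-1}$ and maps $\frac{S_m+1}m$ to $\frac{S_m+1}{m+1}$. By induction, on every outcome sequence,

$$V_m\le\frac{S_m+1}{m+1}.\tag{2}$$

Let $Y'\ge Y$ coordinatewise, and suppose $V'_{m-1}\ge V_{m-1}$. If $S'_m=S_m$, the same nondecreasing map is applied to both scores. Otherwise $S'_m/m\ge(S_m+1)/m\ge V_{m-1}$ by (2), and so

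$$V'_m\ge\min\{V'_{m-1},S'_m/m\}\ge V_{m-1}\ge V_m.$$

Thus $V'_m\ge V_m$ for all $m$, and we take limits. ∎

### A.2. Proof of Lemma 3

We claim that, at all times, each $k\ne i$ has been offered no more often in the full run than in the run without $i$. Suppose this first fails at customer $t$, for resource $k$. Then $k$ had equal counts in the two runs before $t$, and it wins $t$ only in the full run. In the run without $i$ it makes the same bid, while every competitor bids no more than in the full run. Ties are broken in a fixed order, so $k$ wins there too. This is a contradiction.

Every $k\ne i$ therefore bids at least as much in the full run, which gives $\pi_t\ge\theta_t$.

Also, the winning bids of $k$ in the full run form an initial segment of its winning bids in the other run. Hence

$$|\{t:\pi_t\ge p\}|\le M_i+|\{t:\theta_t\ge p\}|.$$

The set on the right is contained in the set on the left, which proves the second assertion. ∎

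### A.3. Proof of Lemma 4

We use the following fact here and in A.5. If $q>0$ and $\tau$ is the time of the $b$-th success in Bernoulli$(q)$ trials, then $q\tau$ has mean $b$ and variance at most $b$. Since $(x-c)^+\le x^2/(4c)$ for $c>0$,

$$\mathbb E(q\tau-2b)^+\le\tfrac14,\qquad\mathbb E(b/2-q\tau)^+\le\tfrac12.\tag{3}$$

Suppose offer $s+1\le M$ is use number $m+1$ of clone $j$. Then $P_s-P_\infty\le\gamma(V^j_m-V^j_\infty)$, $m<T$ and $S^j_m<b$. Therefore

$$\sum_{s<M}(P_s-P_\infty)\le\gamma\sum_{j\le J}\sum_{m<T}(V^j_m-V^j_\infty)\,\mathbf 1(S^j_m<b).$$

Fix a clone. At most $3h$ indices satisfy $m<\min\{T,\lceil2b/q\rceil\}$. By Lemma 1(b), they contribute at most $(1+\ln3h)/2$ in expectation. If $q=0$, there are no other indices.

Each remaining nonzero term is at most $b/(m+1)\le q/2$ by (2). There are at most $(\tau^j-2b/q)^+$ such terms, where $\tau^j$ is the time of the $b$-th success in row $j$. By (3), they contribute at most $1/8$.

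Since $\mathbb EJ=e-1$, the total is at most

$$\gamma(e-1)\Big(\frac{1+\ln3h}2+\frac18\Big)\le1.3+0.55\ln h.\qquad∎$$

### A.4. Proof of Lemma 5

If $q=1$, then $N_M=qM$, so assume $q<1$. Condition on $J$. Put $v=gq/\gamma\le q$ and $f=\mathbf 1(\max_jV^j_\infty>v)$, so that $f=\mathbf 1(G>g)$. Let $\partial_{jm}f$ be the change in $f$ when the entry $Y^j_m$ is switched from $0$ to $1$. By Lemma 1(c), $\partial_{jm}f\ge0$.

Let $I_{jm}$ indicate that $Y^j_m$ is read during the first $M$ offers. Then

$$N_M-qM=\sum_{j\le J}\sum_{m=1}^T(Y^j_m-q)I_{jm}.$$

The decision to read an entry is made before seeing it, so $I_{jm}$ does not depend on $Y^j_m$. Averaging over that entry gives

$$\mathbb E[f\,(Y^j_m-q)I_{jm}\mid J]=q(1-q)\,\mathbb E[I_{jm}\,\partial_{jm}f\mid J].$$

Consequently,

$$0\le\mathbb E[f\,(N_M-qM)\mid J]\le q\sum_{j\le J}\sum_{m=1}^T\mathbb E[\partial_{jm}f\mid J].\tag{4}$$

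Let $\varphi(x)$ be the probability that $f=1$ when the first $T$ entries of each row have mean $x$ and all later entries have mean $q$, with $v$ held fixed. This is a polynomial in $x$. Differentiating one entry at a time (Russo's formula) shows that the double sum in (4) equals $\varphi'(q)$.

For $x\ge q$, raising the means of the later entries to $x$ can only increase the probability, by Lemma 1(c). Lemma 1(b) then gives $\varphi(x)\le1-(v/x)^J$, with equality at $x=q$. Comparing right derivatives yields $q\varphi'(q)\le J(g/\gamma)^J$. Finally,

$$\mathbb E[J(g/\gamma)^J]=\sum_{j\ge1}g^j=\frac g{1-g}.\qquad∎$$

### A.5. Proof of Lemma 6

The function $A$ is nondecreasing and left-continuous, with $A(0)=0$. Let $g_*$ be the largest $g\in[0,\gamma]$ with $A(g)\le b/2$. Define

$$\tilde N=\begin{cases}qM&\text{if }G\le g_*,\\ N_M&\text{if }G>g_*.\end{cases}$$

**Step 1: replacing $qM$ by $\tilde N$.** We have

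$$(1-G)\mathbf 1(G>g_*)=(1-g_*)\mathbf 1(G>g_*)-\int_{g_*}^\gamma\mathbf 1(G>g)\,dg.$$

Multiply by $N_M-qM$ and take expectations. Use the upper bound of Lemma 5 on the first term and the lower bound inside the integral. This gives $\mathbb E[(1-G)(\tilde N-qM)]\le g_*\le\gamma$.

Since $\sum_{s<M}(q-P_s)=(1-G)qM-\sum_{s<M}(P_s-P_\infty)$, Lemma 4 yields

$$\mathbb E\sum_{s<M}(q-P_s)\ge\mathbb E[(1-G)\tilde N]-\gamma-1.3-0.55\ln h.\tag{5}$$

**Step 2: a pathwise inequality.** Let $\xi=\max_{0\le s\le\lceil b/q\rceil}(qs-N_s)$, and put

$$E_1=(b/2-q\tau)^+,\qquad E_2=\mathbf 1(G>g_*)\,(1-G)\Big(\xi-\frac b2(G-g_*)\Big)^+.$$

We claim that

$$(1-G)\tilde N+\mathbf 1(M<\tau)\int_0^GA\ \ge\ (1-G)A(G)-E_1-E_2.\tag{6}$$

There are three cases.

- If $G\le g_*$, then $A(G)\le b/2$, and $\tilde N=qM\ge\min\{A(G),q\tau\}\ge A(G)-E_1$.
- If $G>g_*$ and $M=\tau$, then $\tilde N=b\ge A(G)$.
- If $G>g_*$ and $M<\tau$, then $M\ge\lceil A(G)/q\rceil$, so $\tilde N\ge N_{\lceil A(G)/q\rceil}\ge A(G)-\xi$. In addition, $\int_0^GA\ge\frac b2(G-g_*)\ge(1-G)\frac b2(G-g_*)$.

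Each case implies (6).

**Step 3: the error terms.** By (3), $\mathbb EE_1\le1/2$.

For $\lambda\ge0$, the process $\exp(\lambda(qs-N_s)-\lambda^2qs/2)$ is a supermartingale, because $e^{\lambda q}(1-q+qe^{-\lambda})\le e^{q\lambda^2/2}$. Put $a=b+1\ge q\lceil b/q\rceil$. The maximal inequality with $\lambda=x/a$ gives $\Pr(\xi\ge x)\le e^{-x^2/(2a)}$. For $y=\sqrt{a\ln a}$, it follows that

$$\mathbb E(\xi-y)^+\le e^{-y^2/(2a)}\sqrt{\pi a/2}=\sqrt{\pi/2}.$$

Using $\xi\le y+(\xi-y)^+$ and Lemma 2,

$$\mathbb EE_2\le\sqrt{\pi/2}+\int_{g_*}^\gamma\Big(y-\frac b2(g-g_*)\Big)^+dg\le\sqrt{\pi/2}+\frac{y^2}b\le\sqrt{\pi/2}+2\ln2+\ln b.$$

This step does not require $\xi$ and $G$ to be independent.

**Step 4: the main term.** By Lemma 2,

$$\mathbb E[(1-G)A(G)]+\sum_tw_tu_t=\sum_tw_t\big((\gamma-u_t)^++u_t\big)\ge\gamma W.$$

Combine this with (5), (6) and Step 3. Since $b\le h$, the total error is at most

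$$\gamma+1.3+\tfrac12+\sqrt{\pi/2}+2\ln2+1.55\ln h\ \le\ 6+2\ln h.\qquad∎$$

### A.6. Proof of Theorem 1

Wald's identity gives $\mathbb E[\mathsf{ALG}]=\sum_ir_iq_i\mathbb EM_i$. Summing the winning bids by resource gives $\sum_t\pi_t=\sum_ir_i\sum_{s<M_i}P_{i,s}$. Let $z$ be an optimal LP solution. Since $\sum_iz_{it}\le1$ and $\pi_t\ge0$,

$$\mathbb E[\mathsf{ALG}]\ge\sum_i\mathbb E\Big[r_i\sum_{s<M_i}(q_i-P_{i,s})+\sum_tz_{it}\pi_t\Big].\tag{7}$$

It suffices to show that term $i$ is at least $r_i(\gamma\sum_tq_iz_{it}-6-2\ln h_i)$. If $q_i=0$, then $P_{i,\infty}=0$, and this follows from Lemma 4.

Otherwise, condition on all other tables and suppress the index $i$. The bids $\theta_t$ of Lemma 3 are now constants, and $M$ is admissible. Put $w_t=qz_{it}$ and $u_t=\theta_t/(rq)$, so that $W\le b$.

If $M<\tau$, the resource always bids at least $rqG$. Hence $\pi_t\ge rqG$ for every compatible customer. By Lemma 3, at most $M$ compatible customers have $u_t<G$. Since $w_t\le q$, we get $A(G)\le qM$, so Lemma 6 applies.

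The same observation and $\pi_t\ge\theta_t$ give

$$\sum_tz_{it}\pi_t\ge r\sum_tw_t\big(u_t+\mathbf 1(M<\tau)(G-u_t)^+\big)=r\Big(\sum_tw_tu_t+\mathbf 1(M<\tau)\int_0^GA\Big).$$

Lemma 6 now gives the required bound. ∎

## Appendix B. Proof of Theorem 2

Throughout, $b$ is sufficiently large and $n\ge b^4$. The algorithm may know the distribution below. It may also offer depleted resources in order to observe their outcomes.

### B.1. The Random Instance

Let $L=\lfloor\frac14\log_2b\rfloor$. For $k\in[L]$, put

$$\delta_k=2^{-k},\qquad p_k=\frac{1+\delta_k}4,\qquad\eta_k=\frac1{2L}.$$

Put $p_{L+1}=1/4$ and $\eta_{L+1}=1/2$. Note that $\delta_k^2b\ge\sqrt b$.

Each resource independently receives a *class* $k\in[L+1]$ with probability $\eta_k$, and an independent uniform *rank* in $[b]$. A resource of class $k$ has success probability $p_k$, reward $1$ and capacity $b$.

Customers arrive in stages $(k,\ell)$. The index $k$ increases from $1$ to $L+1$, and for each $k$ the index $\ell$ decreases from $b$ to $1$. Stage $(k,\ell)$ has

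$$D_k=\lceil(1+1/b)\,n\eta_k/p_k\rceil$$

customers, who are compatible with the class-$k$ resources of rank at most $\ell$. For $k\le L$, the first $d_k=\lfloor\delta_kb/16\rfloor$ stages of class $k$ are *mixed*: their customers are also compatible with all resources of classes greater than $k$. The total number of customers is at most $5nb$.

Let $\mathcal G$ be the event that, for every $(k,\ell)$, at most $(1+1/b)n\eta_k/b$ resources have class $k$ and rank $\ell$. A Chernoff bound gives

$$\Pr(\mathcal G^c)\le b(L+1)e^{-b/(6L)}\le1/b.$$

On $\mathcal G$, the LP can fill these resources using stage $(k,\ell)$ alone. So $\mathsf{OPT}=nb$, and the instance is regular. Since $0\le\mathsf{ALG}\le nb$,

$$\mathbb E[\mathsf{ALG}\mid\mathcal G]\le\frac{\mathbb E[\mathsf{ALG}]}{1-1/b}\le\mathbb E[\mathsf{ALG}]+2n.\tag{8}$$

It therefore suffices to bound the unconditional expectation.

### B.2. The Cost of Offering the Wrong Class

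Call a period of stage $(k,\ell)$ *good* if the algorithm offers a compatible, in-stock resource of class $k$. Let $B_k$ be the expected number of periods in the mixed stages of class $k$ that are not good.

**Lemma 7.** $\ \mathbb E[\mathsf{ALG}]\le\gamma nb+4n-\frac1{32}\sum_{k=1}^L\delta_kB_k$.

*Proof.* Let $R=\lfloor b/e\rfloor$, and call a resource a *survivor* if its rank is at most $R$. The expected total capacity of the survivors is $nR$. We bound the sales of the other resources period by period.

In a period of stage $(k,\ell)$, condition on all classes and on everything the algorithm has seen, including its own randomness. The compatibility sets so far reveal only that a compatible class-$k$ resource has rank at most $\ell$, so its rank is uniform on $[\ell]$. They reveal nothing about ranks in higher classes.

A good period therefore sells a non-survivor with probability $p_k(1-R/\ell)^+$. Any other period does so with probability at most $p_{k+1}(1-R/b)$ if the stage is mixed, and with probability $0$ otherwise.

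In a mixed stage we have $\ell\ge b(1-\delta_k/16)$, which implies $R/\ell-R/b\le\delta_k/32$. Also $p_k-p_{k+1}\ge\delta_k/8$. Hence

$$p_k\Big(1-\frac R\ell\Big)-p_{k+1}\Big(1-\frac Rb\Big)\ge\frac{\delta_k}8\cdot\frac12-\frac12\cdot\frac{\delta_k}{32}\ge\frac{\delta_k}{32}.$$

It follows that

$$\mathbb E[\mathsf{ALG}]\le nR+\Big(\sum_kD_kp_k\Big)\sum_{\ell=1}^b\Big(1-\frac R\ell\Big)^+-\frac1{32}\sum_k\delta_kB_k.$$

Because $b\ge eR$, we have $R\sum_{\ell=R+1}^b1/\ell\ge R\ln\frac b{R+1}\ge R-1\ge b/e-2$. So the sum over $\ell$ is at most $\gamma b+2-R$, and it is also at most $b$. Finally, $\sum_kD_kp_k\le n+n/b+L+1$ and $b(L+1)\le n$. These estimates give the lemma. ∎

### B.3. The Number of Wrong Offers

**Lemma 8.** *For every $k\in[L]$, we have $B_1+\dots+B_k\ge n/(400\delta_k)$.*

*Proof.* Write $\delta=\delta_k$, and suppose that the inequality fails. Stop the process at the end of the mixed stages of class $k$. Let $f_i\in[0,1]$ be the fraction of resource $i$ sold by then. Let $m_i$ be the number of its offers to compatible customers by then.

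Let $\mathbb P_i$ be the law conditional on $i$ having class $L+1$. Let $\mathbb P'_i$ be the law conditional on $i$ being a survivor of class $k$. Write $\mathbb E_i$ and $\mathbb E'_i$ for the expectations, and use a bar for an average over $i\in[n]$.

*Class $L+1$ is rarely offered.* Every offer of this class so far falls in a mixed stage, in a period that is not good. Hence $\frac12\sum_i\mathbb E_im_i\le B_1+\dots+B_k$. Since $f_i\le m_i/b$ and $\delta^2b\ge1$,

$$\overline{\mathbb E_im_i}\le\frac1{200\delta},\qquad\overline{\mathbb E_if_i}\le\frac\delta{200}.\tag{9}$$

*Survivors of class $k$ are often sold.* The number of periods in the mixed stages of class $k$ is

$$d_kD_k\ge\frac{\delta b}{32}\cdot\frac nL\ge\frac n\delta\cdot\frac{\sqrt b}{32L}\ge\frac n\delta.$$

So at least half of them are good in expectation. A good period sells a survivor with conditional probability at least $p_kR/b$. A given resource is a survivor of class $k$ with probability $\eta_kR/b$. Therefore

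$$\sum_i\frac{\eta_kR}b\cdot b\,\mathbb E'_if_i\ge\frac{d_kD_k}2\cdot\frac{p_kR}b\ge\frac{\delta b}{64}\cdot\frac{n\eta_kR}b.$$

That is,

$$\overline{\mathbb E'_if_i}\ge\delta/64.\tag{10}$$

*The two cases are hard to distinguish.* Consider the record consisting of the other resources' classes and ranks, the algorithm's randomness, and the history up to the stopping point. Under both laws, $i$ is compatible with exactly the customers of the mixed stages so far. The two laws of the record thus differ only through the outcomes of offers of $i$.

The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. By the chain rule, the divergence between the two laws of the record is

$$\mathrm{KL}(\mathbb P_i\|\mathbb P'_i)=\mathbb E_i[m_i]\,\mathrm{kl}(1/4,p_k)\le\frac{\delta^2}3\,\mathbb E_im_i.$$

For $f\in[0,1]$, the triangle inequality in $L^2$ and the standard bound $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le\mathrm{KL}(\mathbb P\|\mathbb P')$ give

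$$\mathbb E'f\le\big(\sqrt{\mathbb Ef}+\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P')}\big)^2\le2\,\mathbb Ef+2\,\mathrm{KL}(\mathbb P\|\mathbb P').$$

Averaging over $i$ and using (9), we get $\overline{\mathbb E'_if_i}\le\delta/100+\delta/300=\delta/75$. This contradicts (10). ∎

### B.4. Completing the Proof

Since $\sum_{k\ge j}\delta_k\le2\delta_j$, Lemma 8 gives

$$\sum_j\delta_jB_j\ge\frac12\sum_k\delta_k(B_1+\dots+B_k)\ge\frac{nL}{800}.$$

By Lemma 7 and (8), some instance in $\mathcal G$ has $\mathbb E[\mathsf{ALG}]\le\gamma nb+6n-nL/25600$. As $L=\Theta(\log b)$, Theorem 2 follows. ∎

## Appendix C. Proofs for Section 6

### C.1. Proof of Theorem 3

Use the construction of B.1 with a single class, with $\eta=1$ and $p=1/2$, and with no mixed stages. For each resource independently, a uniformly chosen advertisement succeeds with probability $1/2$. The other succeeds with probability $1/2-\varepsilon$, where $\varepsilon=1/(14\sqrt b)$. Inequality (8) holds as before.

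Call the stages with $\ell>b/2$ *early*. They contain $T_1\ge nb$ periods. Call a period *good* if the better advertisement of a compatible, in-stock resource is offered. Let $B$ be the expected number of early periods that are not good. In such a period, the probability of selling a non-survivor is lower than in a good period by at least $\varepsilon(1-R/\ell)\ge\varepsilon/4$. The proof of Lemma 7 thus gives

$$\mathbb E[\mathsf{ALG}]\le\gamma nb+4n-\varepsilon B/4.$$

Fix a resource. Stop the process when it runs out or the early stages end, whichever comes first. Whichever of its advertisements is better, it is offered at most $4b$ times in expectation, because every offer succeeds with probability at least $1/4$. By the chain rule, the divergence between the two possible laws of the stopped history is at most $4b\cdot16\varepsilon^2/3$. By Pinsker's inequality, their total variation distance is at most $1/4$.

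The early sales through a given advertisement lie in $[0,b]$, so their expectation differs by at most $b/4$ between the two laws. Hence the expected early sales through the better advertisement exceed those through the worse one by at most $b/4$.

The total expected early sales are at most $T_1/2$. So the better advertisements account for at most $T_1/4+nb/8$ of them, and the expected number of good early periods is at most $T_1/2+nb/4$. This gives $B\ge nb/4$.

By (8), some regular instance has $\mathbb E[\mathsf{ALG}]\le\gamma nb+6n-n\sqrt b/224$. Since $n\sqrt b=\sqrt{n\cdot\mathsf{OPT}}$, the theorem follows. ∎

### C.2. Proof of Theorem 4

Add to each table the complete run of its identification procedure, ignoring capacity. Then draw the clones' rows using the named advertisement, if there is one. An in-stock resource bids $\gamma r_i$ during its procedure. Its bids are therefore still nonincreasing, and Lemma 3 applies. Inequality (7) holds with $q_i$ in each summand replaced by the success probability of the advertisement offered. Each such summand is at least $-1$.

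Fix $i$. Condition on the other tables and on the run of its procedure, and let $W=\sum_tq_iz_{it}$. We bound term $i$ of (7), divided by $r_i$.

If the run does not name a best advertisement within $\sigma_i$ offers, this term is at least $-T\ge\gamma W-2T$. This event has probability at most $1/T$, so it adds at most $2$ to the expected error.

Otherwise the run takes $\sigma\le\sigma_i$ offers, which contribute at least $-\sigma$. If the run would exhaust the inventory, then $W\le b\le\sigma$, and the term is at least $\gamma W-2\sigma$. If $q_i=0$, then $W=0$, and Lemma 4 covers the later offers.

In the remaining case the run leaves $b'\ge\max\{1,b-\sigma\}$ units. Define $w_t$, $u_t$ and $A$ as in A.6. Delete total weight $\min\{\sigma,W\}$ from the $w_t$, beginning with the smallest $u_t$. The remaining weight is at most $b'$, and $A$ becomes $(A-\sigma)^+$.

The number $(M-\sigma)^+$ of later offers is admissible for capacity $b'$. If the resource never runs out, then $qM\ge A(G)$ as in A.6, and so $q(M-\sigma)^+\ge(A(G)-\sigma)^+$. Lemma 6 applies, and the term is at least $\gamma W-2\sigma-6-2\ln T$.

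Averaging over the conditioning and summing over $i$ proves the theorem. ∎
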